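\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{procedure}{Procedure}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Minimax Optimality of Robust Selection of the Best\\ under Total-Variation Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The input distributions fitted in a simulation study are rarely exactly right. Robust selection of the best (RSB) ranks the simulated alternatives by their worst-case mean over several candidate distributions, whereas best fitting and model averaging rank them by a single estimate. We ask which approach gives the better decision under the \emph{true} distribution. Suppose that mean performances are $L$-Lipschitz in total variation, that the truth lies within $\eta$ of one of finitely many candidates, and that the best alternative is $\lambda$-Lipschitz across the candidates, where $\lambda\le L$. We prove that RSB, with a suitable measure of fit and with $\eta$ or $\lambda$ known, has regret at most $(2L+2\lambda)\eta$ plus vanishing sampling errors, and that no procedure has a smaller constant. If only $L$ is known, RSB has constant $3L+\lambda$, which is optimal among consistent procedures. By contrast, in the worst case over candidate sets, the optimal constant is $4L$ for procedures that average over input models chosen from the data alone, even nonparametric ones. It is $4L+2\lambda$ if those models are the candidates. Finally, consider bounded outputs, $k$ alternatives, $m$ candidates and a small error probability $\alpha$. We obtain the RSB guarantee by simulating $\min\{km,(k+m)/\alpha\}$ alternative--candidate pairs, up to logarithmic factors. This order is necessary for any procedure that simulates only the candidates and has a constant below $4L$.
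\end{abstract}

\section{Introduction}

A simulation study that compares designs of a stochastic system usually has two steps. The analyst first fits input distributions to data. The designs, or \emph{alternatives}, are then simulated, and the one with the smallest mean cost is selected. When data are limited, several candidate distributions may fit about equally well and yet favor different alternatives. Moreover, none of them need be the distribution that generated the data.

There are three common responses. \emph{Best fitting} keeps one candidate. \emph{Model averaging} weights the candidates by their plausibility \citep{chick}. \emph{Robust selection of the best} (RSB) keeps every candidate that passes a goodness-of-fit test and ranks the alternatives by their worst-case mean \citep{fhz}.

\citet{fhz} take no position on whether worst-case analysis is better than averaging. Their experiments, however, show RSB achieving a lower \emph{mean} cost than best fitting, which they report as a surprise. Their theory cannot address this comparison, because it guarantees only that the worst-case problem is solved correctly. As they point out, it treats the ambiguity set as fixed and does not connect it to the data or to the true distribution.

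In this paper, we judge every approach by its \emph{regret}: the excess mean cost of the selected alternative under the true distribution. This criterion expresses no attitude toward ambiguity. We show that, for performances that are Lipschitz in total variation, worst-case analysis is minimax optimal for it and averaging is not.

\subsection{Main Contributions}

Let $L$ be the Lipschitz constant of the mean performances in total variation. Let $\eta$ bound the distance from the truth to the nearest candidate. Let $\lambda\le L$ bound the Lipschitz constant of the best alternative across the candidates. An analyst who is told the nearest candidate can guarantee regret $2L\eta$. We determine how much more must be paid when this candidate is unknown. Table~\ref{tab} summarizes the answer.

\begin{table}[ht]
\centering
\caption{Smallest $C$ for Which Regret $C\eta$ Can Be Guaranteed with Enough Data}\label{tab}
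\begin{tabular}{lcl}
\toprule
Class of procedures & $C$ & Attained by\\
\midrule
All & $2L+2\lambda$ & RSB, with $\eta$ or $\lambda$ known\\
Consistent & $3L+\lambda$ & RSB, with only $L$ known\\
Averaging over arbitrary input models & $4L$ & estimator of \citet{bkm}\\
Averaging over the candidates & $4L+2\lambda$ & best fitting by minimum distance\\
\bottomrule
\end{tabular}\\[2pt]
{\small\emph{Note.} The constants are worst cases over all finite candidate sets; see Section~\ref{sec:classes}.}
\end{table}

First, we give RSB a finite-sample guarantee under the true distribution. We replace the Kolmogorov--Smirnov statistic by a classical pairwise statistic, and use it either to filter the candidates or to penalize them. Both versions remain RSB problems, so existing selection procedures apply.

Second, we prove that the resulting constants cannot be improved. The lower bounds hold for every sample size, even for procedures that know the performance of every alternative under every input distribution.

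Third, we prove that averaging cannot match RSB when $\lambda<L$ and there are enough candidates. This covers every method that builds a distribution over input models from the data and then optimizes a mean or a fixed-level conditional value-at-risk. Examples are best fitting, the empirical distribution, the bootstrap, and parametric or nonparametric posteriors. Beyond the baseline $2L\eta$, RSB pays $2\lambda\eta$, while each of these methods pays $2L\eta$ or more in the worst case. When $\lambda=L$, RSB still improves on best fitting and on averaging over the candidates, by $4L$ against $6L$.

Fourth, we determine the simulation effort needed for this gain, for bounded outputs and up to logarithmic factors. The usual RSB guarantee can require simulating a constant fraction of all $km$ alternative--candidate pairs. Our guarantee needs only $\min\{km,(k+m)/\alpha\}$ of them, where $\alpha$ is a small error probability. This order is optimal among procedures that simulate only the candidates.

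\subsection{Related Literature}

Our work draws on three streams. The first is selection under input uncertainty. \citet{snh} show that input uncertainty can invalidate the usual selection guarantees. Work on RSB has concentrated on sampling efficiency for a given ambiguity set, and in particular on the $k+m-1$ critical pairs identified by \citet{fhz}; see \citet{gao} and \citet{lwh}. We study the quality of the decision under a distribution outside that set.

The second stream is hypothesis selection, which supplies our statistical tools. Selecting one of $m$ distributions achieves three times the best total-variation error \citep{yatracos,dl}, and we use a pairwise statistic like that of \citet{ms}. \citet{bkm} show that the factor three is optimal for selection, and that an estimator outside the candidate set achieves two. \citet{bbkem} obtain the factor two with a nearly optimal sample size, and \citet{aacs} show that mixtures of candidates cannot beat $3-2/m$. Plugging these estimators into a simulation gives the upper bounds in the last two rows of Table~\ref{tab}, the best prior guarantees that we know of. Our hard distributions are those of \citet{bkm}, as corrected and extended by \citet{aacs}. What we add are the performance functions built on them, which show that no estimator of the input distribution gives optimal decisions when $\lambda<L$.

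The third stream is robust decision-making. Penalized worst-case criteria were axiomatized by \citet{mmr} and applied to misspecification by \citet{chmm}. \citet{bgk} build ambiguity sets from goodness-of-fit tests. \citet{vanparys} prove that distributional robustness is optimal under a constraint on out-of-sample disappointment, a criterion that is itself one-sided. \citet{lam} shows that empirical optimization cannot be improved asymptotically in smooth problems; our hard instances lie outside that regime. The idea that a pessimistic rule pays only for the uncertainty of the best action is familiar from offline learning \citep{jyw}. Our upper bound combines this idea with the Lipschitz extension formula of \citet{mcshane}, and its proof is short. The main content of the paper is that the bound is exact and that averaging cannot reach it.

Section~\ref{sec:form} formulates the problem. Section~\ref{sec:upper} presents the RSB procedure and its guarantee, and Section~\ref{sec:lower} proves its optimality. Section~\ref{sec:cost} studies the simulation effort, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

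\section{Selection under Misspecified Input Models}\label{sec:form}

There are $k$ alternatives. Alternative $i$ has mean performance $\mu_i(P)$ under input distribution $P$, and smaller is better. The analyst has a set $\cP=\{P_1,\dots,P_m\}$ of distinct candidates and independent observations $Z_1,\dots,Z_\ell$ from an unknown distribution $P_0$. We call the pair of alternative $i$ and candidate $P_j$ \emph{system} $(i,j)$. The regret of a selection $i^*$ is
\[
\Reg=\mu_{i^*}(P_0)-\min_{1\le i\le k}\mu_i(P_0).
\]
Let $d(P,Q)=\sup_A|P(A)-Q(A)|$ be the total-variation distance. For a set $\mathcal Q$ of distributions, let $d(P,\mathcal Q)=\inf_{Q\in\mathcal Q}d(P,Q)$. The following assumption is in force throughout, with $L>0$ fixed.

\begin{assumption}\label{asp}
$|\mu_i(P)-\mu_i(Q)|\le L\,d(P,Q)$ for all $i$ and all distributions $P,Q$.
\end{assumption}

Suppose, for example, that a run uses $n$ independent inputs and that changing one input changes the output by at most $L/n$. Coupling the inputs one at a time shows that Assumption~\ref{asp} holds.

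The \emph{sensitivity} of alternative $i$ is
\[
\lambda_i=\max_{a\ne b}\frac{|\mu_i(P_a)-\mu_i(P_b)|}{d(P_a,P_b)}\le L .
\]
It measures how much the candidates disagree about that alternative. For instance, they may agree about an adequately staffed queue and disagree sharply about an understaffed one.

An \emph{instance} consists of $P_0$ and the functions $\mu_1,\dots,\mu_k$. For $\eta\ge0$ and $0\le\lambda\le L$, it has \emph{type $(\eta,\lambda)$} if $d(P_0,\cP)\le\eta$ and some alternative that is best under $P_0$ has sensitivity at most $\lambda$. Taking $\lambda=L$ imposes no restriction on sensitivity.

\begin{remark}
The candidates may be fitted on one part of the data and assessed on the rest. Our upper bounds then hold conditionally on the first part. Alternatively, $\cP$ may be a finite net of several parametric families, when such a net exists. In both cases $\eta$ absorbs the error in the parameters as well as the error in the family.
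\end{remark}

\subsection{Classes of Procedures}\label{sec:classes}

A \emph{procedure} is a possibly randomized rule that selects an alternative. Except in Section~\ref{sec:cost}, our lower bounds allow it to know the functions $\mu_i$ exactly.

An \emph{averaging procedure} of level $\beta\in(0,1]$ first chooses a probability measure $\nu$ on the set of all input distributions. This measure may depend on the data, on $\cP$, on $(L,\eta,\lambda)$ and on independent randomness, but not on the functions $\mu_i$. The procedure then selects an alternative that minimizes
\[
\rho_\nu(\mu_i)=\sup\Big\{\int u\,\mu_i\,d\nu:\ 0\le u\le 1/\beta,\ \int u\,d\nu=1\Big\}.
\]
For $\beta=1$ this is the average $\int\mu_i\,d\nu$. For $\beta<1$ it is the conditional value-at-risk used in Bayesian risk optimization \citep{wzz}. A point mass $\nu$ gives a plug-in rule. The procedure \emph{averages over the candidates} if $\nu$ is always supported on $\cP$.

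Fix $\lambda$. A class of procedures \emph{attains the constant $C$} if the following holds. For every finite $\cP$, all $\eta,\delta>0$ and every $\alpha\in(0,1)$, there are a sample size $\ell$ and a procedure in the class such that
\[
\Prob\{\Reg\le C\eta+\delta\}\ge1-\alpha\quad\text{on every instance of type }(\eta,\lambda).
\]
For $\kappa\in[\lambda,L]$, the constant is attained \emph{$\kappa$-consistently} if the same procedure also satisfies $\Prob\{\Reg\le\delta\}\ge1-\alpha$ on every instance of type $(0,\kappa)$. The word ``consistent'' in Table~\ref{tab} refers to $\kappa=L$. It means that the procedure finds a nearly best alternative whenever one of the candidates is true.

\section{Fit-Adjusted RSB Procedure}\label{sec:upper}

\subsection{Measuring the Fit}

Let $p_j$ be the density of $P_j$ with respect to a common dominating measure. For $a<b$, let $A_{ab}=\{p_a>p_b\}$ and let $A_{ba}$ be its complement. With $\hat P$ denoting the empirical distribution of the data, define the \emph{discrepancy}
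\[
D_j=\max\Big\{0,\ \max_{a\ne j}\big[P_j(A_{ja})-\hat P(A_{ja})\big]\Big\}.
\]
Let $j_0$ index a candidate nearest to $P_0$, and put
\[
\epsilon=\sqrt{\frac{\log(2m/\alpha)}{2\ell}} .
\]
The next lemma is standard.

\begin{lemma}\label{lem:fit}
For all $a,b$ and all data, $d(P_a,P_b)\le D_a+D_b$. Moreover, $D_{j_0}\le d(P_0,\cP)+\epsilon$ with probability at least $1-\alpha/2$.
\end{lemma}

The first inequality says that two candidates that both fit well are close to each other. It is the reason for using $D_j$, since the Kolmogorov--Smirnov statistic does not control total variation.

\subsection{The Procedure}

Given a nonempty set $J$ of retained candidates and penalties $\pi_j\ge0$, consider the RSB problem
\begin{equation}\label{eq:rsb}
v^*=\min_{1\le i\le k}\ \max_{j\in J}\ \big[\mu_i(P_j)-\pi_j\big].
\end{equation}
We call a selection \emph{$(\delta,\alpha)$-valid} if
\begin{equation}\label{eq:valid}
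\Prob\big\{\mu_{i^*}(P_j)-\pi_j\le v^*+\delta\big\}\ge1-\alpha\quad\text{for each fixed }j\in J .
\end{equation}
The probability is over the simulation and any randomization, given the data. The usual good-selection guarantee for RSB has the maximum over $j$ inside the probability, and so it implies \eqref{eq:valid}. For example, under the normality assumptions of their Theorem~1, one may use the two-stage procedure of \citet{fhz} after subtracting $\pi_j$ from the outputs. Section~\ref{sec:cost} gives a method tailored to \eqref{eq:valid}.

\begin{procedure}[Procedure R: Fit-Adjusted RSB]\leavevmode
\begin{enumerate}\setcounter{enumi}{-1}
\item \emph{Setup.} Specify $\alpha$ and the tolerance $\delta$. Specify either a bound $\eta$ on the misspecification or a penalty rate $\kappa\ge0$.
\item \emph{Fitting.} Compute $D_1,\dots,D_m$.
\item \emph{Adjustment.} In the \emph{filtered} version, set $J=\{j:D_j\le\eta+\epsilon\}$ and $\pi_j=0$. In the \emph{penalized} version, set $J=\{1,\dots,m\}$ and $\pi_j=\kappa D_j$.
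\item \emph{Selection.} Return a $(\delta,\alpha/2)$-valid selection for \eqref{eq:rsb}. If $J$ is empty, return any alternative.
\end{enumerate}
\end{procedure}

The filtered version is the formulation of \citet{fhz} with a different test, and it needs neither $L$ nor $\lambda$. The penalized version does not need $\eta$. Like the measure $\nu$ of an averaging procedure, $J$ and $\pi_j$ are chosen without reference to the functions $\mu_i$.

\subsection{Statistical Validity}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{asp} holds and $d(P_0,\cP)\le\eta$.
\begin{enumerate}
\item[(i)] With probability at least $1-\alpha$, the filtered version satisfies, for every $i$,
\[
\mu_{i^*}(P_0)-\mu_i(P_0)\le 2L\eta+2\lambda_i(\eta+\epsilon)+\delta .
\]
\item[(ii)] With probability at least $1-\alpha$, the penalized version satisfies, for every $i$ with $\lambda_i\le\kappa$,
\[
\mu_{i^*}(P_0)-\mu_i(P_0)\le 2L\eta+(\kappa+\lambda_i)(\eta+\epsilon)+\delta .
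\]
\end{enumerate}
\end{theorem}

Only the sensitivity of the comparison alternative $i$ appears, and the data requirement does not depend on $k$. With $\kappa=L$ and $P_0\in\cP$, the regret is at most $2L\epsilon+\delta$ with probability at least $1-\alpha$. This gives a finite-sample form of the consistency that \citet[Remark~1]{fhz} leave open.

\section{Minimax Optimality}\label{sec:lower}

All our lower bounds use one family of candidates. Fix integers $m\ge2$ and $t\ge1$, and put
\[
\eta_*=\frac1{2mt},\qquad \theta=\frac{t}{t+1}\in[1/2,1).
\]
Let $U$ be the uniform distribution on $[0,1)$. Split $[0,1)$ into $2m$ intervals $I_1^+,I_1^-,\dots,I_m^+,I_m^-$ of equal length. Let $P_j$ have density $1+1/t$ on $I_j^+$, density $1-1/t$ on $I_j^-$, and density $1$ elsewhere. Write $\cP_{m,t}=\{P_1,\dots,P_m\}$.

Each $P_j$ can be perturbed by $\eta_*$, on a fine scale, so that a sample of size $\ell$ looks like a sample from $U$. The data then do not reveal the nearest candidate.

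\subsection{Arbitrary Procedures}

\begin{theorem}\label{thm:all}
Fix $0\le\lambda\le L$, a sample size $\ell$, and $\gamma>0$.
\begin{enumerate}
\item[(i)] Let $\cP=\cP_{m,t}$. For every procedure there is an instance of type $(\eta_*,\lambda)$ with $m$ alternatives on which
\[
\Prob\{\Reg\ge\theta(2L+2\lambda)\eta_*\}\ge1-1/m-\gamma .
\]
\item[(ii)] Let $\cP=\{U,P_1\}$ and $\kappa\in[\lambda,L]$. Suppose that a procedure satisfies $\Prob\{\Reg\le\delta\}\ge1-\alpha$ on every instance of type $(0,\kappa)$. Then, whenever $0<c<\theta(2L+\kappa+\lambda)\eta_*-\delta$, there is an instance of type $(\eta_*,\lambda)$ with two alternatives on which
\[
\Prob\{\Reg\ge c\}\ge1-\alpha-\gamma .
\]
\end{enumerate}
\end{theorem}

Part (ii) shows that every penalty rate $\kappa\in[\lambda,L]$ is optimal for the range of sensitivities over which it guarantees consistency.

\subsection{Averaging Procedures}

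\begin{theorem}\label{thm:avg}
Fix $0\le\lambda\le L$, a sample size $\ell$, $\gamma>0$ and $\zeta\in(0,1)$. Let $\cP=\cP_{m,t}$. For every averaging procedure of level $\beta$ there is an instance of type $(\eta_*,\lambda)$ with two alternatives on which
\[
\Prob\{\Reg\ge(1-\zeta)\,\theta\,C\,\eta_*\}\ge1-\frac{2}{m\beta\zeta}-\gamma,
\]
where $C=4L$. If the procedure averages over the candidates, the same holds with $C=4L+2\lambda$.
\end{theorem}

The obstacle is that a probability measure has only one unit of weight to spread. It cannot give substantial weight to each of many indistinguishable explanations of the data, whereas a maximum takes each of them fully into account. The failure probability tends to $1-\gamma$ as $m$ grows, so the bound also applies to the mean regret.

\begin{corollary}\label{cor}
Under Assumption~\ref{asp}, the smallest attainable constants are those in Table~\ref{tab}. The last two rows hold for every fixed level $\beta$. More generally, the smallest constant attainable $\kappa$-consistently is $2L+\kappa+\lambda$.
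\end{corollary}

A gap remains when one of the candidates is true. It then has no bounded ratio, as one would expect from offline learning.

\begin{proposition}\label{prop}
Let $t=\lceil\sqrt\ell\,\rceil$ and $\cP=\cP_{m,t}$. For every averaging procedure of level $\beta$ there is an instance of type $(0,0)$ on which $\Reg\ge L/(4mt)$ with probability at least $1-2/(m\beta)-m^{-1/2}$.
\end{proposition}

On every instance of type $(0,0)$, Theorem~\ref{thm:upper}(i) gives RSB regret at most $\delta$ with probability at least $1-\alpha$, however small $\delta$ is.

\begin{remark}\label{rem:sim}
The instances in Theorems~\ref{thm:all} and~\ref{thm:avg} are limits of ordinary finite-run simulations. For fixed $m,t,\gamma$, each function $\mu_i$ in the proofs depends only on the probabilities of $n_{\rm c}=O(\ell^2)$ cells. Let a run draw $n$ inputs and return $\mu_i$ evaluated at their empirical distribution. Changing one input changes this output by at most $L/n$. Its mean is uniformly within $(L/2)\sqrt{n_{\rm c}/n}$ of $\mu_i$. Hence the bounds persist for $n$ a large multiple of $\ell^2$, with arbitrarily small changes to the sensitivities and regrets. Long runs are essential: if $\ell\gg n$, the data themselves can drive many independent runs.
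\end{remark}

\section{Computational Efficiency}\label{sec:cost}

The usual RSB guarantee requires finding an alternative that is good under all candidates at once. The proof of Theorem~\ref{thm:costlow} shows that this can require simulating a constant fraction of the $km$ systems. Condition \eqref{eq:valid} is weaker, because the true distribution does not react to a randomized selection. It suffices to find a set of alternatives of which no single candidate rejects more than a small fraction.

\subsection{An Additive Procedure}

Suppose that replications are independent, take values in $[0,B]$, and have mean $\mu_i(P_j)$ for system $(i,j)$. Let $0<\delta\le B$. Subtract a common constant from the penalties so that $\min_{j\in J}\pi_j=0$; this does not affect \eqref{eq:valid}. Define
\[
\bar q=\Big\lceil\frac{2B}{\delta}\Big\rceil,\qquad G=\lceil\log_2(\bar q+1)\rceil,\qquad M=1+\lfloor\log_2k\rfloor,
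\]
\[
N=\Big\lceil\frac{8B^2}{\delta^2}\log\frac{6km}{\alpha}\Big\rceil,\qquad
T=\Big\lceil\frac6\alpha\log\frac{3G(k+M)}{\alpha}\Big\rceil .
\]
Let $x_{ij}$ be the mean of $N$ replications of system $(i,j)$, minus $\pi_j$. It is computed when first needed and then stored.

\begin{procedure}[Procedure A: Additive Selection]\leavevmode
\begin{enumerate}\setcounter{enumi}{-1}
\item \emph{Setup.} Set $q_-=-1$, $q_+=\bar q$ and $S_+=\{1,\dots,k\}$.
\item \emph{Threshold.} If $q_+-q_-=1$, return a uniformly random member of $S_+$. Otherwise set $q=\lfloor(q_-+q_+)/2\rfloor$, $v=q\delta/2$ and $S=\{1,\dots,k\}$.
\item \emph{Sweep.} Set $s=|S|$. For each $j\in J$ in turn, repeatedly draw $i$ uniformly from $S$, and delete it if $x_{ij}>v$. Move to the next $j$ after $T$ consecutive draws without a deletion. End the sweep at once if $S$ becomes empty.
\item \emph{Updating.} If $S$ is empty, set $q_-=q$ and go to Step 1. If $|S|>s/2$, set $q_+=q$ and $S_+=S$, and go to Step 1. Otherwise repeat Step 2.
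\end{enumerate}
\end{procedure}

\begin{theorem}\label{thm:cost}
For outputs in $[0,B]$, Procedure A is $(\delta,\alpha)$-valid. It simulates at most $\min\{km,\ GT(k+mM)\}$ systems, with $N$ replications each.
\end{theorem}

Thus Theorem~\ref{thm:upper} can be obtained with $(k+m)B^2/(\alpha\delta^2)$ replications, up to factors logarithmic in $k$, $m$, $1/\alpha$ and $B/\delta$. The saving over $km$ systems appears only when $k$ and $m$ are both large.

Related additive bounds are known for the \emph{expected} payoff of a mixed strategy in a matrix game \citep{gk}, whereas \eqref{eq:valid} is a tail bound. Filtering schemes with a similar factor $1/\alpha$ are used for hypothesis selection by \citet{aacs}. In our problem that factor is necessary.

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:costlow}
Let $k\ge4$, $m\ge2$, $\alpha\le1/40$ and $C<4L$. There are $k'\le k$, a set $\cP$ of at most $m$ candidates, and $\eta>0$ such that the following holds for every $\ell$. Consider a procedure that learns about the functions $\mu_i$ only by simulating the candidates, and that simulates at most $b$ systems. If it satisfies $\Prob\{\Reg\le C\eta\}\ge1-\alpha$ on every instance of type $(\eta,0)$ with $k'$ alternatives, then
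\[
b>\frac1{16}\min\Big\{km,\ \frac{k+m}{40\,\alpha}\Big\}.
\]
This holds even if the simulation outputs are free of noise.
\end{theorem}

\section{Concluding Remarks}\label{sec:conc}

We have shown that worst-case analysis over fitted input models can be justified by regret alone. For performances that are Lipschitz in total variation, fit-adjusted RSB attains the optimal constant. When the best alternative is less sensitive than the Lipschitz bound allows, no choice of input model or prior does so for all candidate sets.

These are minimax statements, and they do not say that RSB wins on every instance. The lower bounds use rapidly oscillating densities, and the constants are approached as $\eta\to0$ and, for averaging, as $m\to\infty$. We have not verified Assumption~\ref{asp} for the queueing and scheduling examples of \citet{fhz}, whose costs are unbounded, and we report no experiments. Weighted total-variation distances are a natural way to extend the theory to such costs. The exact constant for averaging over a fixed small number of candidates also remains open.

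\appendix

\section{Proofs for the Fit-Adjusted RSB Procedure}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
For $a<b$, since $A_{ba}$ is the complement of $A_{ab}$,
\[
d(P_a,P_b)=P_a(A_{ab})-P_b(A_{ab})
=\big[P_a(A_{ab})-\hat P(A_{ab})\big]+\big[P_b(A_{ba})-\hat P(A_{ba})\big]\le D_a+D_b .
\]
For any event $A$, we have $P_{j_0}(A)-\hat P(A)\le d(P_0,\cP)+P_0(A)-\hat P(A)$. By Hoeffding's inequality, $P_0(A)-\hat P(A)>\epsilon$ has probability at most $\alpha/(2m)$. Take a union bound over the $m-1$ events $A_{j_0a}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With probability at least $1-\alpha/2$, we have $D_{j_0}\le\eta+\epsilon$, and then $j_0\in J$ in both versions. Given such data, apply \eqref{eq:valid} to $j=j_0$. With overall probability at least $1-\alpha$, we obtain for every $i$
\begin{align*}
\mu_{i^*}(P_{j_0})
&\le \pi_{j_0}+\max_{j\in J}\big[\mu_i(P_j)-\pi_j\big]+\delta\\
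&\le \mu_i(P_{j_0})+\pi_{j_0}+\max_{j\in J}\big[\lambda_i(D_j+D_{j_0})-\pi_j\big]+\delta .
\end{align*}
The second line uses the definition of $\lambda_i$ and Lemma~\ref{lem:fit}.

In the filtered version the penalties vanish, and the last maximum is at most $2\lambda_i(\eta+\epsilon)$. In the penalized version with $\lambda_i\le\kappa$, the maximum is at most $\lambda_iD_{j_0}$, and $\pi_{j_0}=\kappa D_{j_0}$. Finally, replacing $P_{j_0}$ by $P_0$ changes each of $\mu_{i^*}$ and $\mu_i$ by at most $L\eta$.
\end{proof}

\section{Proofs of Minimax Optimality}

\subsection{The Hard Distributions}

Given $\ell$ and $\gamma$, choose an integer $R\ge\ell^2/(4m\gamma)$. Split each interval $I_j^\pm$ into $R$ equal \emph{blocks}, and each block into $t+1$ equal \emph{cells}. Mark one cell in every block of $I_j^+\cup I_j^-$, and define a density as follows:
\begin{itemize}
\item on $I_j^+$, it is $0$ on marked cells and $1+1/t$ on the others;
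\item on $I_j^-$, it is $2$ on marked cells and $1-1/t$ on the others;
\item elsewhere, it is $1$.
\end{itemize}
This density averages to one on every block. Let $\cW_j$ be the finite set of distributions obtained from all markings.

\begin{lemma}\label{lem:geom}
Let $a\ne j$, $Q\in\cW_j$ and $Q'\in\cW_a$. Then
\begin{align*}
d(P_j,U)&=\eta_*, & d(Q,P_j)&=\eta_*, & d(Q,U)&=2\theta\eta_*,\\
d(P_j,P_a)&=2\eta_*, & d(Q,P_a)&=(2\theta+1)\eta_*, & d(Q,Q')&=4\theta\eta_* .
\end{align*}
If $P_0$ is drawn uniformly from $\cW_j$, then the marginal law of $(Z_1,\dots,Z_\ell)$ is within total variation $\gamma$ of $U^{\otimes\ell}$.
\end{lemma}

\begin{proof}
Total variation is half the $L^1$ distance between densities. The set $I_j^+\cup I_j^-$ has length $1/m$, and the marked cells make up a fraction $1/(t+1)$ of it. On this set:
\begin{itemize}
\item the densities of $P_j$ and $U$ differ by $1/t$;
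\item those of $Q$ and $P_j$ differ by $1+1/t$ on marked cells and agree on the others;
\item those of $Q$ and $U$ differ by $1$ on marked cells and by $1/t$ on the others.
\end{itemize}
This gives the first row. Distributions with different indices deviate from $U$ on disjoint sets, so their distances to $U$ add. This gives the second row.

Under a uniform marking, the marks in different blocks are independent, and the expected density at each point is one. Hence the marginal density of the data equals one whenever the $\ell$ points lie in distinct blocks. Under $U^{\otimes\ell}$, this fails with probability at most $\binom\ell2/(2mR)\le\gamma$.
\end{proof}

In particular, $d(Q,\cP_{m,t})=\eta_*$ for each $Q\in\cW_j$. We use the last claim of the lemma in the following form. If an outcome of a procedure has probability $p$ when the data come from $U$, then it has probability at least $p-\gamma$ under some $P_0\in\cW_j$.

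Let $\Pi Q$ be the distribution that has the same cell probabilities as $Q$ and is uniform within cells. The map $\Pi$ does not increase $d$, and it fixes $U$, each $P_j$ and each member of $\cW_j$. Define
\[
w_j(Q)=d(\Pi Q,\cW_j).
\]
Each $w_j$ is $1$-Lipschitz. By Lemma~\ref{lem:geom} and the triangle inequality,
\begin{equation}\label{eq:sep}
w_a(Q)+w_j(Q')\ge4\theta\eta_*-d(Q,Q')\qquad\text{for }a\ne j\text{ and all }Q,Q'.
\end{equation}
Taking $Q'=Q$ shows that $w_j(Q)<2\theta\eta_*$ for at most one $j$.

\subsection{Arbitrary Procedures}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(i) Put $H=\theta(L+\lambda)\eta_*$, so that $H\le2\theta L\eta_*$. Define
\[
f_j=(H-Lw_j)^+,\qquad \mu_i=\sum_{j\ne i}f_j-f_i,\qquad i,j=1,\dots,m .
\]
At any $Q$, at most one $f_j$ is positive. If $f_a(Q)>0$ and $f_j(Q')>0$ with $a\ne j$, then \eqref{eq:sep} gives
\[
|\mu_i(Q)-\mu_i(Q')|\le f_a(Q)+f_j(Q')\le2H-4\theta L\eta_*+L\,d(Q,Q')\le L\,d(Q,Q').
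\]
In all other cases the difference involves a single $f_j$, which is $L$-Lipschitz. Thus Assumption~\ref{asp} holds.

Next, $f_j(P_j)=(H-L\eta_*)^+\le\lambda\eta_*$, and $f_j(P_a)=0$ for $a\ne j$. Hence $|\mu_i|\le\lambda\eta_*$ on $\cP$. Distinct candidates are $2\eta_*$ apart, so every sensitivity is at most $\lambda$.

On $\cW_j$, alternative $j$ has mean $-H$ and every other alternative has mean $H$. When the data come from $U$, some alternative $j$ is selected with probability at most $1/m$. Under some $P_0\in\cW_j$, the regret is therefore $2H$ with probability at least $1-1/m-\gamma$.

(ii) For $z\in[0,L]$, define the $L$-Lipschitz function
\[
\varphi_z(Q)=\min\big\{Lw_1(Q),\ (L+z)\eta_*+L\,d(\Pi Q,U)\big\}.
\]
It vanishes on $\cW_1$, and
\[
\varphi_z(P_1)=L\eta_*,\qquad \varphi_z(U)=\min\{2\theta L,\ L+z\}\,\eta_* .
\]
Thus $0\le\varphi_z(U)-\varphi_z(P_1)\le z\eta_*$, so $\varphi_z$ has sensitivity at most $z$ on $\{U,P_1\}$. Also, $\varphi_z(U)\ge\theta(L+z)\eta_*$.

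Let $\mu_1=\varphi_\lambda$ and $\mu_2=c-\varphi_\kappa$. Then
\[
\mu_1(U)-\mu_2(U)\ge\theta(2L+\kappa+\lambda)\eta_*-c>\delta .
\]
With $P_0=U$ the instance has type $(0,\kappa)$, so the procedure selects alternative 2 with probability at least $1-\alpha$. It therefore does so with probability at least $1-\alpha-\gamma$ under some $P_0\in\cW_1$. For this $P_0$ we have $\mu_1(P_0)=0$ and $\mu_2(P_0)=c$, and the instance has type $(\eta_*,\lambda)$.
\end{proof}

\subsection{Averaging Procedures}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Let $r(Q)=d(\Pi Q,\cP)$. Let $E_j$ be the set of distributions $Q$ such that either $w_j(Q)<2\theta\eta_*$, or $j$ is the smallest index attaining $r(Q)$. Each $Q$ belongs to at most two of these sets. Hence, when the data come from $U$, some $j$ satisfies $\mathbb E[\nu(E_j)]\le2/m$. Fix this $j$. By Markov's inequality and Lemma~\ref{lem:geom}, there is $P_0\in\cW_j$ under which
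\begin{equation}\label{eq:mass}
\Prob\{\nu(E_j)<\beta\zeta\}\ge1-\frac2{m\beta\zeta}-\gamma .
\end{equation}

Since $\nu$ does not depend on the performance functions, we may now choose them. Put $K=\theta C\eta_*$ and $c=(1-\zeta)K$, and define
\[
\mu_1=\min\big\{Lw_j,\ (L+2\lambda)\eta_*+Lr\big\},\qquad \mu_2=c-Lw_j .
\]
Both are $L$-Lipschitz. We have $\mu_1(P_0)=0$ and $\mu_2(P_0)=c$, so alternative 1 is best. On $\cP$, the values of $\mu_1$ lie in $[L\eta_*,(L+2\lambda)\eta_*]$, so its sensitivity is at most $\lambda$. The instance therefore has type $(\eta_*,\lambda)$.

Consider the nonnegative function
\[
F=\mu_1-\mu_2+c=\min\big\{2Lw_j,\ L(w_j+r)+(L+2\lambda)\eta_*\big\}.
\]
Let $Q\notin E_j$. Then $w_j(Q)\ge2\theta\eta_*$. Moreover, $r(Q)$ is attained at some $P_a$ with $a\ne j$, so $w_j(Q)+r(Q)\ge(2\theta+1)\eta_*$. It follows that
\[
F(Q)\ge\min\{4\theta L,\ (2\theta+2)L+2\lambda\}\,\eta_*=4\theta L\eta_* .
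\]
If in addition $Q\in\cP$, then $w_j(Q)=(2\theta+1)\eta_*$, and
\[
F(Q)=\min\{(4\theta+2)L,\ (2\theta+2)L+2\lambda\}\,\eta_*\ge\theta(4L+2\lambda)\eta_* .
\]
In both cases of the theorem, therefore, $F\ge K$ holds $\nu$-almost everywhere outside $E_j$.

For every $u$ allowed in the definition of $\rho_\nu$, we obtain $\int uF\,d\nu\ge K(1-\nu(E_j)/\beta)$. Consequently
\[
\rho_\nu(\mu_1)\ge\rho_\nu(\mu_2)+K\big(1-\nu(E_j)/\beta\big)-c .
\]
On the event in \eqref{eq:mass}, the right-hand side exceeds $\rho_\nu(\mu_2)$. The procedure then selects alternative 2 and has regret $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The lower bounds follow from Theorems~\ref{thm:all} and~\ref{thm:avg}. Take $\alpha=1/4$, take $\gamma$ and $\zeta$ small, take $t$ and $m$ large, and then take $\delta$ small relative to $\eta_*$.

Theorem~\ref{thm:upper} gives the upper bound $2L+2\lambda$, using either the filtered version or $\kappa=\lambda$. Part (ii) of that theorem gives $2L+\kappa+\lambda$ together with $\kappa$-consistency.

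For the third row, we use the following theorem of \citet{bkm}. For every finite $\cP$ and all $\alpha,\gamma>0$, there are a sample size and an estimator $\hat Q$ such that, for every $P_0$, we have $d(\hat Q,P_0)\le2d(P_0,\cP)+\gamma$ with probability at least $1-\alpha$. The point mass at $\hat Q$ then gives $\Reg\le2L\,d(\hat Q,P_0)\le4L\eta+2L\gamma$.

For the fourth row, use the point mass at a candidate $P_a$ that minimizes $D_a$. By Lemma~\ref{lem:fit}, $d(P_a,P_{j_0})\le2(\eta+\epsilon)$ with probability at least $1-\alpha/2$. The selected alternative has sensitivity at most $L$, and a best one has sensitivity at most $\lambda$. Hence $\Reg\le2L\eta+2(L+\lambda)(\eta+\epsilon)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
The chi-square divergence of $P_j$ from $U$ is $1/(mt^2)$. Since $t^2\ge\ell$,
\[
d(P_j^{\otimes\ell},U^{\otimes\ell})\le\tfrac12\sqrt{e^{1/m}-1}\le m^{-1/2}.
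\]
The sets $E_j'=\{Q:d(Q,P_j)<\eta_*\}$ are disjoint. When the data come from $U$, some $j$ therefore satisfies $\mathbb E[\nu(E'_j)]\le1/m$. Under $P_0=P_j$, it follows that $\nu(E_j')<\beta/2$ with probability at least $1-2/(m\beta)-m^{-1/2}$.

Take $\mu_1=0$ and $\mu_2(Q)=L(\eta_*-d(Q,P_j))^+-L\eta_*/2$. This instance has type $(0,0)$. On the event above, $\rho_\nu(\mu_2)\le L\eta_*(\nu(E_j')/\beta-1/2)<0$. The procedure then selects alternative 2, and its regret is $L\eta_*/2=L/(4mt)$.
\end{proof}

\section{Proofs for the Simulation Effort}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Imagine that all $x_{ij}$ are generated in advance. By Hoeffding's inequality, with probability at least $1-\alpha/3$, each is within $\delta/4$ of $\mu_i(P_j)-\pi_j$. Condition on any such array, and put $\hat v=\min_i\max_{j\in J}x_{ij}$. Then $0\le\hat v\le B$ and $\hat v\le v^*+\delta/4$.

\emph{Effort.} The following count holds for any array. Bisection examines at most $G$ thresholds. At one threshold, every sweep but the last leaves a nonempty set of at most half the previous size, so there are at most $M$ sweeps. Divide the draws into \emph{streaks}, each of which ends at a deletion or at the $T$th consecutive draw without one. A streak has at most $T$ draws. At one threshold, at most $k$ streaks end in a deletion, and at most $mM$ end otherwise. This gives the stated bound.

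\emph{The final threshold.} Throughout the procedure, $q_-\delta/2<\hat v$. This holds initially, and $q_-$ is raised only when every alternative has an entry above the threshold. At termination, $v_+=q_+\delta/2$ therefore satisfies
\[
v_+<\hat v+\delta/2\le v^*+3\delta/4 .
\]
Fix $j\in J$. If $x_{i^*j}\le v_+$, then $\mu_{i^*}(P_j)-\pi_j\le v^*+\delta$. It remains to show that $x_{i^*j}>v_+$ has probability at most $2\alpha/3$.

\emph{The final selection.} Call $i$ a \emph{violator} if $x_{ij}$ exceeds the current threshold. Call a streak for candidate $j$ \emph{unlucky} if violators make up more than a fraction $\alpha/6$ of $S$ at its start, and it ends without a deletion. Given the past, a streak is unlucky with probability at most $e^{-\alpha T/6}$. There are at most $G(k+M)$ streaks for $j$. By the choice of $T$, none is unlucky with probability at least $1-\alpha/3$.

Suppose that none is unlucky. If $S_+$ was never updated, it has no violators, because $\bar q\delta/2\ge B$. Otherwise, consider the sweep that produced the final $S_+$. At the end of the turn of candidate $j$, at most $\alpha s/6$ violators remained. Since $|S_+|>s/2$, violators make up less than a fraction $\alpha/3$ of $S_+$. A uniform member of $S_+$ is therefore a violator with probability less than $\alpha/3$.
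\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:costlow}]
Let $n_\alpha=\lfloor1/(10\alpha)\rfloor$, so that $n_\alpha\ge4$ and $n_\alpha\ge1/(20\alpha)$. If $k\le m$, put $(k',m')=(\min\{k,n_\alpha\},m)$. Otherwise put $(k',m')=(k,\min\{m,n_\alpha\})$. Then $k'\ge4$, $m'\ge2$, and
\[
\min\{k',m'\}\le\frac1{10\alpha},\qquad k'm'\ge\min\Big\{km,\frac{k+m}{40\alpha}\Big\}.
\]
It suffices to rule out $b\le k'm'/16$. Choose $t$ with $4\theta L>C$. Take $\cP=\cP_{m',t}$, let $\eta=\eta_*=1/(2m't)$, and take $\gamma<\alpha/4$.

\emph{The instances.} Draw $h(1),\dots,h(k')$ uniformly from $\{1,\dots,m'\}$, and draw $i_0$ uniformly from $\{1,\dots,k'\}$, all independently. Define the $L$-Lipschitz functions
\[
\mu_{i_0}=L\min\{\eta,w_1,\dots,w_{m'}\},\qquad
\mu_i=L\max\big\{\eta,\ (2\theta+2)\eta-w_{h(i)}\big\}\quad(i\ne i_0).
\]
Every system has mean $L\eta$, except the systems $(i,h(i))$ with $i\ne i_0$, which have mean $(2\theta+1)L\eta$. A simulation returns the mean exactly.

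With probability $1/2$, let $j$ be uniform on $\{1,\dots,m'\}$. Otherwise let $j=h(I)$, for an independent uniform alternative $I$. Draw $P_0$ uniformly from $\cW_j$. Under $P_0$, alternative $i_0$ is best, with mean $0$ and sensitivity $0$. Each instance thus has type $(\eta,0)$. If $i^*\ne i_0$ and $h(i^*)=j$, then the regret is $(2\theta+2)L\eta>C\eta$.

Replace the data by a sample from $U$, stopping the procedure after $b$ systems if necessary. This changes probabilities by at most $\gamma$. Given $h$ and $i_0$, the selection is now independent of $j$. Therefore
\begin{equation}\label{eq:fail}
\Prob\{\Reg>C\eta\}\ge\frac12\Big(\frac1{k'}+\frac1{m'}\Big)\Prob_U\{i^*\ne i_0\}-\gamma,
\end{equation}
where $\Prob_U$ refers to the experiment with data from $U$.

\emph{Finding $i_0$ is costly.} Consider a \emph{null run}, in which every system $(i,h(i))$, including $i=i_0$, returns the larger mean. The null run is independent of $i_0$. It agrees with the actual run unless it simulates $(i_0,h(i_0))$.

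Let $b_i$ be the number of systems of alternative $i$ simulated in the null run. Until $(i,h(i))$ is simulated, the order in which these systems are visited does not depend on $h(i)$. So $(i,h(i))$ is among the first $\lfloor m'/4\rfloor$ of them with probability at most $1/4$. If it is simulated later, then $b_i>m'/4$. Hence it is simulated with probability at most $1/4+4\mathbb E[b_i]/m'$. Averaging over $i_0$ and using $\sum_ib_i\le b\le k'm'/16$ gives
\[
\Prob_U\{i^*=i_0\}\le\frac1{k'}+\frac14+\frac{4b}{k'm'}\le\frac34 .
\]
By \eqref{eq:fail}, the failure probability is at least $10\alpha/8-\gamma>\alpha$ on average over the instances. It therefore exceeds $\alpha$ on one of them, which is a contradiction.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Aamand et~al.(2025)]{aacs}
Aamand, A., M. Aliakbarpour, J.~Y. Chen, and S. Silwal (2025). How fast can you find a good hypothesis? arXiv:2509.03734.

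\bibitem[Bertsimas et~al.(2018)]{bgk}
Bertsimas, D., V. Gupta, and N. Kallus (2018). Robust sample average approximation. \emph{Mathematical Programming} 171, 217--282.

\bibitem[Bousquet et~al.(2021)]{bbkem}
Bousquet, O., M. Braverman, G. Kol, K. Efremenko, and S. Moran (2021). Statistically near-optimal hypothesis selection. In \emph{IEEE Symposium on Foundations of Computer Science}.

\bibitem[Bousquet et~al.(2019)]{bkm}
Bousquet, O., D. Kane, and S. Moran (2019). The optimal approximation factor in density estimation. In \emph{Conference on Learning Theory}.

\bibitem[Cerreia-Vioglio et~al.(2020)]{chmm}
Cerreia-Vioglio, S., L.~P. Hansen, F. Maccheroni, and M. Marinacci (2020). Making decisions under model misspecification. arXiv:2008.01071.

\bibitem[Chick(2001)]{chick}
Chick, S.~E. (2001). Input distribution selection for simulation experiments: Accounting for input uncertainty. \emph{Operations Research} 49, 744--758.

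\bibitem[Devroye and Lugosi(2001)]{dl}
Devroye, L. and G. Lugosi (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.

\bibitem[Fan et~al.(2020)]{fhz}
Fan, W., L.~J. Hong, and X. Zhang (2020). Distributionally robust selection of the best. \emph{Management Science} 66, 190--208. arXiv:1903.05828.

\bibitem[Gao et~al.(2017)]{gao}
Gao, S., H. Xiao, E. Zhou, and W. Chen (2017). Robust ranking and selection with optimal computing budget allocation. \emph{Automatica} 81, 30--36.

\bibitem[Grigoriadis and Khachiyan(1995)]{gk}
Grigoriadis, M.~D. and L.~G. Khachiyan (1995). A sublinear-time randomized approximation algorithm for matrix games. \emph{Operations Research Letters} 18, 53--58.

\bibitem[Jin et~al.(2021)]{jyw}
Jin, Y., Z. Yang, and Z. Wang (2021). Is pessimism provably efficient for offline RL? In \emph{International Conference on Machine Learning}.

\bibitem[Lam(2021)]{lam}
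Lam, H. (2021). On the impossibility of statistically improving empirical optimization: A second-order stochastic dominance perspective. arXiv:2105.13419.

\bibitem[Li et~al.(2025)]{lwh}
Li, Z., Y. Wan, and L.~J. Hong (2025). Sequential additivity in distributionally robust ranking and selection. arXiv:2509.06147.

\bibitem[Maccheroni et~al.(2006)]{mmr}
Maccheroni, F., M. Marinacci, and A. Rustichini (2006). Ambiguity aversion, robustness, and the variational representation of preferences. \emph{Econometrica} 74, 1447--1498.

\bibitem[Mahalanabis and \v{S}tefankovi\v{c}(2008)]{ms}
Mahalanabis, S. and D. \v{S}tefankovi\v{c} (2008). Density estimation in linear time. In \emph{Conference on Learning Theory}.

\bibitem[McShane(1934)]{mcshane}
McShane, E.~J. (1934). Extension of range of functions. \emph{Bulletin of the American Mathematical Society} 40, 837--842.

\bibitem[Song et~al.(2015)]{snh}
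Song, E., B.~L. Nelson, and L.~J. Hong (2015). Input uncertainty and indifference-zone ranking \& selection. In \emph{Winter Simulation Conference}.

\bibitem[Van~Parys et~al.(2021)]{vanparys}
Van Parys, B.~P.~G., P. Mohajerin Esfahani, and D. Kuhn (2021). From data to decisions: Distributionally robust optimization is optimal. \emph{Management Science} 67, 3387--3402.

\bibitem[Wu et~al.(2018)]{wzz}
Wu, D., H. Zhu, and E. Zhou (2018). A Bayesian risk approach to data-driven stochastic optimization: Formulations and asymptotics. \emph{SIAM Journal on Optimization} 28, 1588--1612.

\bibitem[Yatracos(1985)]{yatracos}
Yatracos, Y.~G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics} 13, 768--774.

\end{thebibliography}

\end{document}
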